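\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs,tabularx,enumitem}
\usepackage{parskip,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gsf}{\mathsf{G}}
\newcommand{\Ghat}{\widehat{\mathsf{G}}}
\newcommand{\Dsf}{\mathsf{D}_\sigma}
\newcommand{\Isf}{\mathsf{I}}
\newcommand{\Tsf}{\mathsf{T}}
\newcommand{\zer}{\mathsf{zer}}
\newcommand{\nablahat}{\widehat{\nabla}}
\newcommand{\xb}{\bm{x}}
\newcommand{\xs}{\bm{x}^\ast}
\newcommand{\yb}{\bm{y}}
\newcommand{\zb}{\bm{z}}
\newcommand{\hb}{\bm{h}}
\newcommand{\pb}{\bm{p}}
\newcommand{\db}{\bm{d}}
\newcommand{\ub}{\bm{u}}
\newcommand{\wb}{\bm{w}}
\newcommand{\zero}{\bm{0}}

\title{Convergence of SIMBA: A Short Proof\\using a Single Test Vector}
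\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SIMBA reconstructs an image by combining minibatch gradients of a data-fidelity term with a denoiser. Wu \emph{et al.} bounded its expected fixed-point residual for smooth convex data-fidelity terms and nonexpansive denoisers. Their proof, like the later analyses known to us, invokes the Baillon--Haddad theorem and then a rule for combining operators. We prove the same bound, with the same assumptions and constants, without invoking either. The data term and the denoiser are tested against one common vector, so that the two estimates can simply be added. The proof has three short steps, and its only prerequisites are two one-line calculus inequalities, which we also prove.
\end{abstract}

\section{Introduction}

In optical tomography, a three-dimensional object is computed from images recorded under many illuminations. The problem is ill-posed, and the data are often too large to be processed in full at each iteration. Plug-and-play priors~\cite{PnP} and \emph{regularization by denoising (RED)}~\cite{RED} address the first difficulty by letting a denoiser act as the prior. The algorithm SIMBA of Wu \emph{et al.}~\cite{SIMBA} addresses the second by running RED on random minibatches.

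The main theorem of~\cite{SIMBA} bounds the average squared residual of SIMBA by a term of order $1/t$ plus a noise term. Its probabilistic part is a standard telescoping sum. The substance is a deterministic inequality, which says that the mean update points sufficiently toward a solution. In~\cite{SIMBA}, this inequality comes from the Baillon--Haddad theorem~\cite{BH} and the calculus of cocoercive, averaged, and nonexpansive operators.

This paper obtains that inequality directly from the assumptions. Earlier proofs bound the data term and the denoiser separately, each by its own squared norm, and must then merge the two norms. We bound both in terms of the same vector, a multiple of the RED residual, and the merging step disappears. The estimate used for the data term is due in this form to Wachsmuth and Wachsmuth~\cite{WW}. Our contribution is the choice of the common vector and the shorter proof that results.

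Section~\ref{Sec:Background} recalls the algorithm and the earlier analyses. Section~\ref{Sec:Proposed} explains the idea, and Section~\ref{Sec:Convergence} states the theorem. Section~\ref{Sec:Validation} compares the proofs and examines the constants, and Section~\ref{Sec:Conclusion} summarizes. The complete proof is in Appendices~\ref{Sec:Material} and~\ref{Sec:Proof}.

\section{Background}
\label{Sec:Background}

We first fix the notation and then describe how convergence has been proved so far. All norms are Euclidean.

\subsection{Inverse Problem and SIMBA}

The measurements enter through a data-fidelity term $g=\frac1I\sum_{i=1}^I g_i$ on $\R^n$, with one component per illumination. Given a denoiser $\Dsf:\R^n\to\R^n$ and a weight $\tau>0$, RED looks for a point of $\zer(\Gsf)\coloneqq\{\xb:\Gsf(\xb)=\zero\}$, where
\[
\Gsf(\xb)\coloneqq\nabla g(\xb)+\tau(\xb-\Dsf(\xb)).
\]
Starting from a given $\xb^0\in\R^n$, SIMBA iterates
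\[
\xb^k=\xb^{k-1}-\gamma\,\Ghat(\xb^{k-1}),\qquad
\Ghat(\xb)\coloneqq\nablahat g(\xb)+\tau(\xb-\Dsf(\xb)),\qquad
\nablahat g(\xb)\coloneqq\frac1B\sum_{b=1}^B\nabla g_{i_b}(\xb).
\]
The indices $i_1,\dots,i_B$ are drawn afresh at each iteration, independently and uniformly from $\{1,\dots,I\}$. Throughout, $L$ is a Lipschitz constant of $\nabla g$ and
\[
M\coloneqq L+2\tau .
\]

\subsection{Existing Analyses}

An operator $\mathsf{A}$ is called $\beta$-cocoercive if $(\mathsf{A}\xb-\mathsf{A}\yb)^\Tsf(\xb-\yb)\ge\beta\|\mathsf{A}\xb-\mathsf{A}\yb\|^2$ for all $\xb,\yb$. The Baillon--Haddad theorem states that an $L$-Lipschitz gradient of a convex function is $(1/L)$-cocoercive. Short proofs are given in~\cite[Theorem~2.1.5]{Nesterov} and~\cite{BC2010,WW}.

Wu \emph{et al.}~\cite{SIMBA}, following the block-coordinate analysis of Sun \emph{et al.}~\cite{BCRED}, use this theorem to show that $\Isf-(2/L)\nabla g$ is nonexpansive. They take a convex combination with $\Dsf$ and convert back, finding that $\Gsf$ is $(1/M)$-cocoercive. In particular,
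\begin{equation}
\label{Eq:Key}
\Gsf(\xb)^\Tsf(\xb-\xs)\ge\frac1M\|\Gsf(\xb)\|^2,\qquad \xb\in\R^n,\ \xs\in\zer(\Gsf).
\end{equation}
The online~\cite{OnRED} and asynchronous~\cite{Async} variants of RED rest on the same argument. General results on stochastic Krasnosel'ski\u{\i}--Mann iterations, such as those of Bravo and Cominetti~\cite{Bravo} and Cortild \emph{et al.}~\cite{Cortild}, start from a nonexpansive map. To apply them here one must first show that $\Isf-(2/M)\Gsf$ is nonexpansive, which already contains~\eqref{Eq:Key}.

\section{Proposed Argument}
\label{Sec:Proposed}

We outline how~\eqref{Eq:Key} is reached and where the ingredients come from. For $\xb\in\R^n$ and $\xs\in\zer(\Gsf)$, let $\hb$, $\pb$, and $\db$ be the increments of the identity, of $\nabla g$, and of $\Dsf$ from $\xs$ to $\xb$. Then $\Gsf(\xb)=\pb+\tau(\hb-\db)$.

\subsection{Reflected Data-Fidelity}

The convex function $f(\zb)=g(\xb-\zb)+g(\xs+\zb)$ takes the same value at $\zero$ and at $\hb$. It lies above its tangent plane at $\hb$ and below a paraboloid tangent at $\zero$. When these two bounds are compared at any point $\ub$, the function values cancel, leaving
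\begin{equation}
\label{Eq:Data}
\pb^\Tsf(2\ub-\hb)\le L\|\ub\|^2 .
\end{equation}
This is a classical three-point inequality, usually deduced from cocoercivity~\cite[Chapter~7]{CV}. Wachsmuth and Wachsmuth derive it directly, from the same two evaluations of $g$, in the proof of~\cite[Lemma~3.4]{WW}. Our first step is their calculation, read as a statement about the single function $f$.

\subsection{A Single Test Vector}

The usual next move is to optimize~\eqref{Eq:Data} over $\ub$. This gives $\ub=\pb/L$ and the Baillon--Haddad inequality, which is quadratic in $\pb$. We do not optimize, because~\eqref{Eq:Data} is \emph{linear} in $\pb$ and can be added to other bounds of the same form. The denoiser supplies such a bound, $(\hb-\db)^\Tsf(2\ub-\hb)\le2\|\ub\|^2$. Adding $\tau$ times this bound to~\eqref{Eq:Data} produces the constant $L+2\tau$, and at $\ub=\Gsf(\xb)/M$ the sum is exactly~\eqref{Eq:Key}.

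\section{Convergence Analysis}
\label{Sec:Convergence}

We work under the three assumptions of~\cite{SIMBA}, restated here.

\begin{assumption}
\label{As:Data}
There are constants $L,\nu>0$ with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item Each $g_i$ is convex and differentiable, and $\nabla g_i$ is $L$-Lipschitz.
\item Given the current iterate $\xb$, the minibatch gradient satisfies
\[
\E[\nablahat g(\xb)]=\nabla g(\xb),\qquad \E\big[\|\nablahat g(\xb)-\nabla g(\xb)\|^2\big]\le\nu^2/B .
\]
\end{enumerate}
\end{assumption}

From part (a) we use only that the average $g$ is convex and has an $L$-Lipschitz gradient.

\begin{assumption}
\label{As:Zero}
The set $\zer(\Gsf)$ is nonempty.
\end{assumption}

\begin{assumption}
\label{As:Denoiser}
For all $\xb,\yb\in\R^n$, the denoiser satisfies $\|\Dsf(\xb)-\Dsf(\yb)\|\le\|\xb-\yb\|$.
\end{assumption}

The denoiser need not be differentiable or associated with a regularizer.

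\begin{theorem}
\label{Thm:Main}
Let Assumptions~\ref{As:Data}--\ref{As:Denoiser} hold, and let $\xs\in\zer(\Gsf)$, $t\ge1$, $B\ge1$, and $0<\gamma<2/M$. The iterates of SIMBA satisfy
\begin{equation}
\label{Eq:General}
\E\left[\frac1t\sum_{k=1}^t\|\Gsf(\xb^{k-1})\|^2\right]\le\frac{M}{2-\gamma M}\left[\frac{\|\xb^0-\xs\|^2}{\gamma t}+\frac{\gamma\nu^2}{B}\right].
\end{equation}
In particular, for $0<\gamma\le1/(L+2\tau)$,
\begin{equation}
\label{Eq:Original}
\E\left[\frac1t\sum_{k=1}^t\|\Gsf(\xb^{k-1})\|^2\right]\le(L+2\tau)\left[\frac{\|\xb^0-\xs\|^2}{\gamma t}+\frac{\gamma\nu^2}{B}\right].
\end{equation}
\end{theorem}

\begin{proof}
The argument is written out in Appendix~\ref{Sec:Proof}.
\end{proof}

The bound~\eqref{Eq:Original} is Theorem~1 of~\cite{SIMBA}. The wider range of step-sizes in~\eqref{Eq:General} is the usual one for cocoercive operators. It follows from any proof of~\eqref{Eq:Key}, and we record it because it costs no extra work.

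\section{Analytical Validation}
\label{Sec:Validation}

We now identify which steps have been removed, and check on an example that the constants cannot be improved.

\subsection{Comparison with Earlier Proofs}

The proof in~\cite{SIMBA} can already be shortened with textbook tools, so it is not the only benchmark. The shortest earlier route that we know uses the sum rule for cocoercive operators~\cite[Chapter~4]{BC2017}. Written out, it establishes the three inequalities
\[
\pb^\Tsf\hb\ge\frac{\|\pb\|^2}{L},\qquad
(\hb-\db)^\Tsf\hb\ge\frac{\|\hb-\db\|^2}{2},\qquad
\frac{\|\pb\|^2}{L}+\frac{\tau\|\hb-\db\|^2}{2}\ge\frac{\|\pb+\tau(\hb-\db)\|^2}{L+2\tau}.
\]
The first is the Baillon--Haddad theorem. Its standard proof~\cite{Nesterov} subtracts a linear function from $g$, identifies the minimizer, compares it with a gradient step, exchanges the two points, and adds the results.

Table~\ref{Tab:Compare} sets the three proofs side by side. Ours stops before the Baillon--Haddad inequality is formed and has no counterpart of the third inequality. The analytic work on $g$ is still done in full: it is the single line~\eqref{Eq:Sandwich}.

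\begin{table}[ht]
\centering\small
\caption{Three derivations of~\eqref{Eq:Key}. All are followed by the same telescoping sum.}
\label{Tab:Compare}
\medskip
\begin{tabularx}{\textwidth}{lYYY}
\toprule
 & Wu \emph{et al.}~\cite{SIMBA} & Sum-rule route & This paper\\
\midrule
Data term & Baillon--Haddad theorem, then conversion to a nonexpansive map & Baillon--Haddad theorem & One two-sided bound on $f(\ub)$\\[1ex]
Denoiser & Used as a nonexpansive map & Conversion to a cocoercive map & One inner-product bound\\[1ex]
Combination & Convex combination, then conversion back to cocoercivity & Addition, then a weighted Cauchy--Schwarz inequality & Addition\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{An Exactly Solvable Instance}

Take $n=1$, $I=2$, $g_{1,2}(x)=\frac L2x^2\pm\nu x$, and $\Dsf(x)=-x$. Then $\Gsf(x)=Mx$, $x^\ast=0$, and the minibatch variance equals $\nu^2/B$. The one-step bound~\eqref{Eq:Step} is an equality, so the only loss in~\eqref{Eq:General} is the discarded term $\E|x^t|^2$. With $q=(1-\gamma M)^2<1$, we have $\E|x^k|^2=q\,\E|x^{k-1}|^2+\gamma^2\nu^2/B$. The ratio of the left side of~\eqref{Eq:General} to the right side is therefore
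\[
1-\frac{\E|x^t|^2}{|x^0|^2+t\gamma^2\nu^2/B}\;\ge\;1-q^t-\frac{1}{(1-q)t}.
\]
This tends to $1$ as $t\to\infty$, uniformly in $x^0$ and $\nu$. Taking $x^0=0$, or letting $\nu\to0$ with $x^0\ne0$, shows that neither term of~\eqref{Eq:General} can be reduced by a constant factor.

\section{Conclusion}
\label{Sec:Conclusion}

The convergence theorem of SIMBA can be proved at full strength without operator theory. Once the data term and the denoiser are tested against the same vector, the key inequality is the sum of two one-line estimates, and the constant $L+2\tau$ is the sum of their constants.

\begin{thebibliography}{99}
\small

\bibitem{PnP}
S.~V. Venkatakrishnan, C.~A. Bouman, and B.~Wohlberg, ``Plug-and-play priors for model based reconstruction,'' in \emph{Proc. IEEE GlobalSIP}, 2013, pp.~945--948.

\bibitem{RED}
Y.~Romano, M.~Elad, and P.~Milanfar, ``The little engine that could: Regularization by denoising (RED),'' \emph{SIAM J. Imaging Sci.}, vol.~10, no.~4, pp.~1804--1844, 2017.

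\bibitem{SIMBA}
Z.~Wu, Y.~Sun, A.~Matlock, J.~Liu, L.~Tian, and U.~S. Kamilov, ``SIMBA: Scalable inversion in optical tomography using deep denoising priors,'' \emph{IEEE J. Sel. Topics Signal Process.}, 2020, arXiv:1911.13241.

\bibitem{BH}
J.-B. Baillon and G.~Haddad, ``Quelques propri\'et\'es des op\'erateurs angle-born\'es et $n$-cycliquement monotones,'' \emph{Israel J. Math.}, vol.~26, pp.~137--150, 1977.

\bibitem{WW}
D.~Wachsmuth and G.~Wachsmuth, ``A simple proof of the Baillon--Haddad theorem on open subsets of Hilbert spaces,'' \emph{J. Convex Anal.}, vol.~30, no.~4, pp.~1319--1328, 2023. Numbering as in arXiv:2204.00282.

\bibitem{Nesterov}
Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\bibitem{BC2010}
H.~H. Bauschke and P.~L. Combettes, ``The Baillon--Haddad theorem revisited,'' \emph{J. Convex Anal.}, vol.~17, pp.~781--787, 2010.

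\bibitem{BCRED}
Y.~Sun, J.~Liu, and U.~S. Kamilov, ``Block coordinate regularization by denoising,'' in \emph{Advances in Neural Information Processing Systems 32}, 2019, arXiv:1905.05113.

\bibitem{OnRED}
Z.~Wu, Y.~Sun, J.~Liu, and U.~S. Kamilov, ``Online regularization by denoising with applications to phase retrieval,'' 2019, arXiv:1909.02040.

\bibitem{Async}
Y.~Sun, J.~Liu, Y.~Sun, B.~Wohlberg, and U.~S. Kamilov, ``Async-RED: A provably convergent asynchronous block parallel stochastic method using deep denoising priors,'' 2020, arXiv:2010.01446.

\bibitem{Bravo}
M.~Bravo and R.~Cominetti, ``Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds,'' \emph{SIAM J. Control Optim.}, vol.~62, 2024.

\bibitem{Cortild}
D.~Cortild, C.~Cartis, and J.~Peypouquet, ``Stochastic Krasnoselskii--Mann iterations: Convergence without uniformly bounded variance,'' 2026, arXiv:2604.22581.

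\bibitem{CV}
C.~Clason and T.~Valkonen, \emph{Introduction to Nonsmooth Analysis and Optimization}, 2020, arXiv:2001.00216.

\bibitem{BC2017}
H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd~ed. Springer, 2017.

\end{thebibliography}

\newpage
\appendix

\section{Background Material}
\label{Sec:Material}

We need two standard inequalities for a differentiable function $f:\R^n\to\R$. If $f$ is convex, then
\begin{equation}
\label{Eq:Lower}
\nabla f(\hb)^\Tsf(\ub-\hb)=\lim_{s\downarrow0}\frac{f(\hb+s(\ub-\hb))-f(\hb)}{s}\le f(\ub)-f(\hb).
\end{equation}
If $\nabla f$ is $2L$-Lipschitz, then
\begin{equation}
\label{Eq:Upper}
f(\ub)-f(\zero)-\nabla f(\zero)^\Tsf\ub=\int_0^1\big(\nabla f(s\ub)-\nabla f(\zero)\big)^\Tsf\ub\,\mathrm{d}s\le\int_0^12Ls\|\ub\|^2\,\mathrm{d}s=L\|\ub\|^2 .
\end{equation}

\section{Proof of Theorem~\ref{Thm:Main}}
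\label{Sec:Proof}

Fix $\xb\in\R^n$ and set
\[
\hb\coloneqq\xb-\xs,\qquad \pb\coloneqq\nabla g(\xb)-\nabla g(\xs),\qquad \db\coloneqq\Dsf(\xb)-\Dsf(\xs).
\]
Since $\Gsf(\xs)=\zero$, we have $\Gsf(\xb)=\pb+\tau(\hb-\db)$. Let $\ub\coloneqq\Gsf(\xb)/M$ and $\wb\coloneqq2\ub-\hb$.

\begin{enumerate}[label=(\alph*),leftmargin=*]

\item The function $f(\zb)\coloneqq g(\xb-\zb)+g(\xs+\zb)$ is convex and has a $2L$-Lipschitz gradient, with $\nabla f(\zero)=-\pb$ and $\nabla f(\hb)=\pb$. By~\eqref{Eq:Lower} and~\eqref{Eq:Upper},
\begin{equation}
\label{Eq:Sandwich}
f(\hb)+\pb^\Tsf(\ub-\hb)\;\le\;f(\ub)\;\le\;f(\zero)-\pb^\Tsf\ub+L\|\ub\|^2 .
\end{equation}
Since $f(\hb)=f(\zero)$, this gives $\pb^\Tsf\wb\le L\|\ub\|^2$.

\item Assumption~\ref{As:Denoiser} gives $\|\db\|\le\|\hb\|$, so
\[
(\hb-\db)^\Tsf\wb\;\le\;\hb^\Tsf\wb+\|\hb\|\,\|\wb\|\;\le\;\tfrac12\|\hb+\wb\|^2\;=\;2\|\ub\|^2 .
\]
Adding $\tau$ times this to the conclusion of (a) gives $\Gsf(\xb)^\Tsf(2\ub-\hb)\le M\|\ub\|^2$. As $\ub=\Gsf(\xb)/M$, this reads
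\[
\Gsf(\xb)^\Tsf\hb\ge\frac1M\|\Gsf(\xb)\|^2 .
\]

\item Given $\xb^{k-1}=\xb$, the error $\Ghat(\xb)-\Gsf(\xb)=\nablahat g(\xb)-\nabla g(\xb)$ has mean zero and mean squared norm at most $\nu^2/B$. Hence, by (b),
\begin{align}
\E\big[\|\xb^k-\xs\|^2\,\big|\,\xb^{k-1}=\xb\big]
&\le\|\hb\|^2-2\gamma\,\Gsf(\xb)^\Tsf\hb+\gamma^2\|\Gsf(\xb)\|^2+\frac{\gamma^2\nu^2}{B}\nonumber\\
&\le\|\xb-\xs\|^2-\frac{\gamma(2-\gamma M)}{M}\|\Gsf(\xb)\|^2+\frac{\gamma^2\nu^2}{B}.
\label{Eq:Step}
\end{align}
Each iterate takes finitely many values, so all expectations are finite. Taking total expectations and summing over $k=1,\dots,t$ yields
\[
0\le\E\|\xb^t-\xs\|^2\le\|\xb^0-\xs\|^2-\frac{\gamma(2-\gamma M)}{M}\sum_{k=1}^t\E\|\Gsf(\xb^{k-1})\|^2+\frac{t\gamma^2\nu^2}{B},
\]
which rearranges to~\eqref{Eq:General}. If $\gamma\le1/M$, then $2-\gamma M\ge1$, and~\eqref{Eq:Original} follows. \qed

\end{enumerate}

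\end{document}
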